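# A short existence proof for the Inverse Wishart penalized estimator in multivariate Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Snoussi and Mohammad-Djafari stated that the likelihood of a multivariate Gaussian mixture, penalized by Inverse Wishart priors, attains its maximum at regular covariance matrices. We give a short, self-contained proof. It holds for arbitrary data and for any nonempty closed family of label laws, including independent labels, Markov chains and Markov fields. Written in terms of square roots of the precision matrices, the criterion is continuous on the whole matrix space and is dominated by a power of the norm times a Gaussian. This one bound controls the covariances, and the triangle inequality controls the means. An example shows that closedness of the family of label laws cannot be omitted.

## I. Introduction

Let $s_1,\dots,s_T\in\mathbb R^n$ be observations with hidden labels $z=(z_1,\dots,z_T)\in\{1..K\}^T$. Conditionally on $z$, the observations are independent, and $s_t$ is Gaussian with mean $\mu_{z_t}$ and covariance $R_{z_t}$. The integers $n,K,T\ge1$ and the data are arbitrary.

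The parameter $\pi$ of the labels matters only through the law it defines. We therefore identify it with the probability vector $(\pi(z))_z$, and write $\mathcal P$ for the set of allowed laws. As in [1], the parameter set is taken to be closed:

**(C)** $\mathcal P$ is a nonempty closed, hence compact, subset of the probability simplex.

The three label models of [1], with zero probabilities allowed, satisfy (C).

- *Independent labels.* $\mathcal P$ is a continuous image of the simplex of mixing weights.
- *Markov chain.* $\mathcal P$ is a continuous image of the compact set of initial laws and transition matrices.
- *Markov field* on a set of sites $S$ with neighborhoods $\partial i$. In terms of the marginals of $\pi$, the set $\mathcal P$ is defined by the polynomial equations $\pi(z)\,\pi(z_{\partial i})=\pi(z_i,z_{\partial i})\,\pi(z_{S\setminus i})$.

### Penalized Maximum Likelihood

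Let $\mathcal S_+$ be the set of symmetric positive semidefinite $n\times n$ matrices, and let

$$\Theta=\{\theta=(\pi,\mu_{1..K},R_{1..K})\ :\ \pi\in\mathcal P,\ \mu_k\in\mathbb R^n,\ R_k\in\mathcal S_+\}.$$

We call $\theta$ *regular* if every $R_k$ is positive definite. The regular points form what [1] calls the interior of $\Theta$. Throughout, $|M|$ is the absolute value of the determinant of $M$.

The prior on $R_k$ is proportional to $|R_k|^{-a_k/2}\exp[-\frac12\operatorname{Tr}(R_k^{-1}\Psi_k)]$, where $a_k>0$ and $\Psi_k$ is symmetric positive definite. The Inverse Wishart prior $\mathcal{IW}_n(\nu_k,\Sigma_k)$ of [1] is the case $a_k=\nu_k+n+1$, $\Psi_k=\nu_k\Sigma_k^{-1}$. Up to a constant factor, the penalized likelihood at a regular point is

$$f(\theta)=\left[\sum_z\pi(z)\prod_{t=1}^T|R_{z_t}|^{-\frac12}\,e^{-\frac12(s_t-\mu_{z_t})^\top R_{z_t}^{-1}(s_t-\mu_{z_t})}\right]\prod_{k=1}^K|R_k|^{-\frac{a_k}2}\,e^{-\frac12\operatorname{Tr}(R_k^{-1}\Psi_k)}.\tag{1}$$

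At the other points we set $f=0$, as in [1]. Proposition 1 confirms that this is the extension by continuity.

### Main Contributions

**Existence of the solution:** we prove Theorem 1 of [1] from a change of variables and a single bound. Beyond elementary linear algebra, we use only that a continuous function attains its maximum on a compact set.

**Treatment of the means and the labels:** the compactness argument of [1] confines the covariances alone. Ours also treats the unpenalized means, and we show why a condition such as (C) is needed for the labels.

## II. Degeneracy elimination

Penalization as a remedy for the unbounded mixture likelihood is studied in [2] for scalar observations and in [3], [4] for vectors. The argument of [1] needs two separate estimates. Near singular covariances, it isolates the class of smallest determinant and applies the determinant–trace inequality. This inequality also underlies the boundedness proofs in [4] and [5]. For large covariances, it uses a further lemma, based on eigenvalues and on the partition of the sample by each label configuration. The same two limits appear in the analysis of a single Gaussian in [6].

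We use coordinates in which only one estimate is needed. Write

$$R_k^{-1}=B_k^\top B_k,\qquad b_k=B_k\mu_k.\tag{2}$$

This is the matrix form of Olsen's parametrization $(1/\sigma,\mu/\sigma)$ [7]. Städler, Bühlmann and van de Geer [8] used the scalar form for mixtures of regressions, where they proved that an $\ell_1$-penalized criterion is bounded.

Substituting (2) in (1) gives

$$F(\pi,b,B)=\left[\sum_z\pi(z)\prod_{t=1}^T|B_{z_t}|\,e^{-\frac12\|B_{z_t}s_t-b_{z_t}\|^2}\right]\prod_{k=1}^K|B_k|^{a_k}\,e^{-\frac12\operatorname{Tr}(B_k\Psi_kB_k^\top)}.\tag{3}$$

No inverse appears in (3). Hence $F$ is defined and continuous for $\pi\in\mathcal P$, all vectors $b_k\in\mathbb R^n$ and **all** real $n\times n$ matrices $B_k$. It vanishes if some $B_k$ is singular. Otherwise (2) determines a regular $\theta$, and $F=f(\theta)>0$. Every regular $\theta$ arises in this way, with $B_k=R_k^{-1/2}$. Maximizing $f$ therefore amounts to maximizing $F$.

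Put $\|B\|^2=\sum_k\operatorname{Tr}(B_kB_k^\top)$, and choose $c>0$ with $\Psi_k\succeq cI$ for all $k$. We have $\|B_kv\|\le\|B\|\,\|v\|$ for every vector $v$, so $|B_k|\le\|B\|^n$. In the bracket of (3), the exponentials are at most 1 and the weights $\pi(z)$ sum to 1. Consequently,

$$F(\pi,b,B)\le\|B\|^{N}e^{-\frac c2\|B\|^2},\qquad N=n\Big(T+\sum_ka_k\Big).\tag{4}$$

**Proposition 1:** *The function $f$ is bounded on $\Theta$. It tends to 0, uniformly in the other parameters, when some $R_k$ tends to a singular matrix.*

*Proof:* see Appendix (VI-A). The next section uses only (3) and (4).

## III. Existence of the solution

**Theorem 1:** *Assume (C). For all data $s_{1..T}$, the penalized likelihood $f$ attains its maximum on $\Theta$, and every maximizer is regular.*

*Proof:* Fix a point $x^0$ with $\pi\in\mathcal P$, all $b_k=0$ and all $B_k=I$. Then $F(x^0)>0$. By (4), there is $r>0$ such that $F<F(x^0)$ whenever $\|B\|>r$. Put $\rho=r\max_t\|s_t\|$. The set

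$$Q=\{(\pi,b,B)\ :\ \pi\in\mathcal P,\ \ \|B\|\le r,\ \ \|b_k\|\le2\rho\text{ for all }k\}$$

is compact and contains $x^0$. Let $\hat x$ maximize the continuous function $F$ on $Q$.

Consider any point $x=(\pi,b,B)$. If $\|B\|>r$, then $F(x)<F(x^0)\le F(\hat x)$. If $\|B\|\le r$, every $b_k$ of norm greater than $2\rho$ satisfies

$$\|B_ks_t-b_k\|\ \ge\ \|b_k\|-\rho\ >\ \rho\ \ge\ \|B_ks_t\|\qquad\text{for all }t.$$

Replacing all such $b_k$ by 0 thus decreases no factor of (3), and it produces a point of $Q$. Again $F(x)\le F(\hat x)$.

So $\hat x$ is a global maximizer of $F$. Since $F(\hat x)>0$, its matrices $B_k$ are invertible, and (2) turns it into a global maximizer of $f$. The maximum is positive, so every maximizer of $f$ is regular. $\square$

*Remark 1:* Large covariances need no estimate of their own. Within the ball $\|B\|\le r$, they correspond to nearly singular matrices $B_k$, where $F$ is small by continuity.

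*Remark 2:* Moving a remote mean back towards the data is a classical device, used for instance by Hathaway [9] for constrained scalar mixtures. In the coordinates (2), it reduces to the Euclidean triangle inequality in every dimension.

## IV. Role of the labels and the means

The following example shows that the hypothesis (C), the meaning given to "interior" and the step on the means are all needed.

**Proposition 2:** *Let $n=T=1$, $K=2$ and $s_1=0$. Give the two variances the same prior, and write $\pi=(w,1-w)$.*

1. *If $w$ ranges over $[0,1]$, every maximizer of $f$ has $w\in\{0,1\}$, and the set of maximizers is unbounded.*
2. *If $w$ ranges over $(0,1)$, then $f$ has no maximizer.*

*Proof:* see Appendix (VI-B).

By the first statement, one cannot require the label probabilities to be interior as well. Nor can existence be proved by showing that the upper level sets of $f$ are compact. By the second, the theorem is false if closedness is simply dropped. This applies in particular to Gibbs laws with unrestricted finite potentials, as $w=1/(1+e^{-\beta})$, $\beta\in\mathbb R$, shows.

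*Remark 3:* If $\mathcal P$ is not closed, Theorem 1 still applies to each singleton $\{\pi\}$ and to the closure of $\mathcal P$. Thus a regular maximizer exists for each fixed label law. Since $f$ is continuous in $\pi$, the overall supremum is attained at a regular point once limits of allowed laws are admitted.

## V. Conclusion

For any nonempty closed family of label laws and any data, the Inverse Wishart penalized likelihood of a Gaussian mixture has a global maximizer, and every maximizer has regular covariance matrices. In the coordinates (2), one inequality confines the matrices to a ball and the triangle inequality confines the transformed means. Regularity then follows from the positivity of the maximum.

## VI. Appendix: Proofs of the propositions

### A. Proof of Proposition 1

For regular $\theta$, take $B_k=R_k^{-1/2}$ in (4). This gives

$$f(\theta)\le u^{N/2}e^{-cu/2},\qquad u=\sum_k\operatorname{Tr}R_k^{-1}.$$

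The right-hand side is bounded for $u>0$ and tends to 0 as $u\to\infty$. If $R_k$ tends to a singular matrix, then $u\ge1/\lambda_{\min}(R_k)\to\infty$. At points that are not regular, $f=0$ by definition. $\square$

### B. Proof of Proposition 2

Let $g(R)=R^{-a/2}e^{-\Psi/(2R)}$ be the common prior factor, and let $h(R)=R^{-1/2}g(R)$. Differentiating the logarithms shows that $g$ is maximal only at $\Psi/a$, and $h$ only at $\Psi/(a+1)$. Put $M=(\max g)(\max h)$. At regular points, $f=wf_1+(1-w)f_2$, where

$$f_1=e^{-\mu_1^2/(2R_1)}\,h(R_1)\,g(R_2),\qquad f_2=e^{-\mu_2^2/(2R_2)}\,g(R_1)\,h(R_2).$$

Both functions are at most $M$. We have $f_1=M$ exactly when $\mu_1=0$, $R_1=\Psi/(a+1)$ and $R_2=\Psi/a$. The equality $f_2=M$ requires $R_1=\Psi/a$, so the two never hold together. Hence $f<M$ whenever $0<w<1$.

For $w=1$, the value $M$ is attained with $\mu_2$ arbitrary. This proves the first statement. Letting $w\to1$ at such a point shows that the supremum over $0<w<1$ is still $M$, which proves the second. $\square$
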